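# Recovering Thurstone Simple Structure with Component Loss Functions: How Small Must the Bandwidth Be?

Claude

*Autonomous unpublished manuscript*

Jennrich (2004) showed that a Thurstone simple structure is a local minimizer of the linear right constant rotation criterion once the bandwidth is below its smallest nonzero loading. We determine, in the worst case, how far this extends to global minimization. For infinitely many $k$ we construct a $k$-factor loading matrix by normalizing polynomially many rows of polynomially bounded integers. It has exactly one orthogonal rotation with Thurstone simple structure. This is also its unique sparsest orthogonal rotation, and it has a pure item for every factor. Yet it fails to minimize the criterion at every bandwidth $b$ with $2^{-2^{k^2/5000}}\le b<1$. The order $k^2$ is best possible: for matrices of this size, a bandwidth of $2^{-2^{O(k^2)}}$ always selects the sparsest orthogonal rotations. For oblique rotation $2^{-O(k\log k)}$ is already enough. The same example defeats every continuous concave component loss function that does not rise steeply on a doubly exponentially small scale, including quartimax, minimum entropy, and the $L^1$ loss.

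Key words: Factor analysis, component loss criteria, bandwidth, hyperplane count, Thurstone simple structure, sparsest rotation, simplimax.

## 1 Introduction

The oldest measure of the simplicity of a loading matrix is its number of zeros. This count is awkward to optimize, so Katz and Rohlf (1974) replaced it by a smooth function with a bandwidth parameter. Jennrich (2004) studied such component loss functions (CLFs) in general and obtained two recovery results for orthogonal rotation. The first is global: perfect simple structure minimizes every criterion with a concave CLF. The second is local: Thurstone simple structure is a local minimizer of his linear right constant criterion whenever the bandwidth is below the smallest nonzero loading.

A rotation method is defined by its global minimum, so one would like the second result to be global too. This is reasonable to ask when the Thurstone structure is unique and has more zeros than any other rotation. A small enough bandwidth then works. The question is how small it must be.

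Later work has left the size of this parameter open. Jennrich (2006) extended the perfect simple structure theorem to the oblique case. Liu, Wallin, Chen, and Moustaki (2023) introduced the losses $|\lambda|^q$ and gave an example in which $q=.5$ recovers a sparse matrix and $q=1$ does not. Their consistency theorem assumes that the true matrix is the global minimizer. Dallakyan and Pourahmadi (2026) gave an algorithm for these losses in the orthogonal case. Cui, Chen, Ouyang, and Xu (2026) proved local optimality for folded concave losses, given enough pure items and a tuning parameter of the order of the smallest nonzero loading. For linear systems it is known that a small enough $q$ selects the sparsest solution (Fung and Mangasarian, 2011; Peng, Yue, and Li, 2015). We know of no earlier bound showing how the required parameter depends on the number of factors in orthogonal rotation.

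We consider normalized loading matrices with $k$ factors whose number of items and whose integer entries before normalization are polynomial in $k$. Theorems 1 and 3 show that the largest bandwidth that is safe for all of them in orthogonal rotation is

$$2^{-2^{\Theta(k^2)}}.$$

The lower bound holds on an example where Jennrich's local result needs only $b<k^{-10}$. Theorem 2 shows that a singly exponential bandwidth is safe in oblique rotation, so in this respect the orthogonal case is much the harder of the two. Theorem 4 extends the lower bound to all continuous concave CLFs.

Several ingredients are borrowed. Theorem 1 is an application of a bound of Jeronimo, Perrucci, and Tsigaridas (2013). Repeated squaring is the standard source of doubly exponentially small numbers. It appears in that paper and, in a geometric setting, in Goodman, Pollack, and Sturmfels (1989). The idea of extracting order $n^2$ separate products from one matrix product, by making the cross terms negligible, is due to Strassen (1987). Our task is to fit order $k^2$ successive squarings into a $k$ by $k$ orthogonal matrix using only zero loadings, and to control every other rotation while doing so.

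## 2 Sparsest rotations

Let $A$ be a $p$ by $k$ loading matrix, $k\ge2$. We say $A$ has *height at most $H$* if its rows are $a_i'/|a_i|$, where the $a_i$ are nonzero integer vectors with entries at most $H$ in absolute value. Thus the rows are Kaiser normalized. We call the $a_i$ items.

An orthogonal rotation of $A$ is $\Lambda=AT$ with $T$ orthogonal. An oblique rotation is $\Lambda=A(T')^{-1}$ with $T$ nonsingular and having columns of unit length. Rotations that differ only in the order and signs of their columns are regarded as the same. Let $z(\Lambda)$ be the number of zeros in $\Lambda$. A rotation that maximizes $z$ is called *sparsest*.

Thurstone's (1935) conditions ask for a zero in every row, at least $k$ zeros in every column, and, for any two columns, at least $k$ rows that are zero in one of them and nonzero in the other.

A CLF $h$ defines the criterion $Q(\Lambda)=\sum\sum h(\lambda_{ir}^2)$. The linear right constant criterion with bandwidth $b>0$ is

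$$Q_b(\Lambda)=\sum\sum\min(\lambda_{ir}^2/b^2,\,1).$$

We say $Q_b$ is *exact* for $A$ if its global minimizers are precisely the sparsest rotations of $A$.

## 3 Bandwidths that are small enough

The following lemma applies to either kind of rotation.

**Lemma 1:** Suppose that for every rotation $\Lambda$ of $A$, some rotation of $A$ is zero at all positions where $|\lambda_{ir}|\le b$. Then $Q_b$ is exact for $A$.

**Proof:** Let $z$ be the largest possible number of zeros, and let $S$ be the set of positions where $|\lambda_{ir}|\le b$. By assumption $|S|\le z$, so

$$Q_b(\Lambda)=pk-|S|+\sum_S\lambda_{ir}^2/b^2\ge pk-z .$$

Equality forces $\Lambda$ to have $z$ zeros. Conversely, a rotation with $z$ zeros has $Q_b\le pk-z$. This completes the proof.

**Theorem 1:** If $A$ has height at most $H$ and $b\le(2pH)^{-16^{k^2}}$, then $Q_b$ is exact for $A$ under orthogonal rotation.

**Proof:** We use the quadratic case of Theorem 1 of Jeronimo, Perrucci, and Tsigaridas (2013). Let a subset of $\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations, and let $g$ be a further polynomial. Suppose all have degree at most 2 and integer coefficients at most $H_1$ in absolute value. Then the minimum of $g$ on a compact connected component is either zero or has absolute value at least

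$$\bigl(2^{4+n/2}\max(H_1,2n+2m)\bigr)^{-n4^n}.$$

Take a rotation $AT$, let $S$ be as in Lemma 1, and let $g=\sum_S(a_i't_r)^2$, regarded as a function on the orthogonal group. Here $n=k^2$, $2n+2m\le4k^2$, and $H_1=2pH^2$. Put $C=2pH\ge2$. The base above is at most $2^{4+k^2/2}k^2C^2\le C^{3k^2}$, so a nonzero minimum is at least $C^{-3k^4 4^{k^2}}$. Since $16^{k^2}\ge2k^44^{k^2}$,

$$g(T)\le pk^2H^2b^2\le C^{k^2}C^{-4k^44^{k^2}}<C^{-3k^44^{k^2}}.$$

Thus $g$ vanishes somewhere on the component containing $T$, and Lemma 1 applies. This completes the proof.

**Theorem 2:** If $A$ has height at most $H$ and $b<k^{-1}(pkH^2)^{-k/2}$, then $Q_b$ is exact for $A$ under oblique rotation.

**Proof:** Let $\Lambda=AU$ with $U=(T')^{-1}$, and put $F=(pkH^2)^{1/2}$. For column $r$, let $A_r$ be the integer matrix whose rows are the items with $|\lambda_{ir}|\le b$. Then $|A_ru_r|\le bF$. The nonzero singular values of $A_r$ are at most $F$, and the product of their squares is a positive integer. Each is therefore at least $F^{1-k}$, and $u_r$ is within $bF^k$ of the null space of $A_r$.

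Move each $u_r$ to the nearest point of that null space, and call the result $U-E$. We have $T'(U-E)=I-T'E$ and $\|T'E\|\le kbF^k<1$, so $U-E$ is nonsingular. After its columns are rescaled it defines an oblique rotation with the zeros required by Lemma 1. This completes the proof.

## 4 A nearly solvable rotation problem

A zero loading confines a column of $T$ to a hyperplane, and many zeros confine it to a subspace. In this section we build subspaces $V_1,\dots,V_k$ with essentially one exact choice of orthonormal vectors $t_s\in V_s$, together with a second choice that is very nearly exact. Throughout, $n\ge3$ is an integer and

$$N=n(n+1),\quad m=11n+6,\quad k=6m+2,\quad \theta=\frac1{4m},\quad \delta=(2m)^{-2^N}.$$

### 4.1 Repeated squaring with cross terms

Write each $\nu=0,\dots,N-1$ as $\nu=\alpha n+\beta$ with $0\le\alpha\le n$ and $0\le\beta<n$. Consider the $N$ equations

$$y_{\nu+1}=\sum_d y_{\nu+d}\,y_{\nu-dn}\tag{1}$$

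in $y_0,\dots,y_N$, where $d$ runs over the integers with $0\le\beta+d<n$ and $0\le\alpha-d\le n$. There are at most $n$ terms. The term $d=0$ is $y_\nu^2$. Every other term has a factor with index greater than $\nu$, namely the first factor if $d>0$ and the second if $d<0$.

**Lemma 2:** (a) The only real solution of (1) with $y_N=0$ is the zero solution.

(b) There is a solution with $y_0=\theta$, all $|y_\nu|\le\theta$, and $|y_N|\le\delta$.

**Proof:** If $y_\mu=0$ for all $\mu>\nu$, then (1) reads $0=y_\nu^2$. Backward induction gives (a).

For (b), let $\theta_\nu=\frac12(2\theta)^{2^\nu}$. This sequence decreases, $\theta_0=\theta$, and $\theta_{\nu+1}=2\theta_\nu^2$. On the box where $y_0=\theta$ and all $|y_\nu|\le\theta_\nu$, the right side of (1) has absolute value at most

$$\theta_\nu^2+n\theta\,\theta_{\nu+1}\le\theta_{\nu+1}.$$

The right sides thus map the box continuously into itself, and Brouwer's theorem gives a fixed point. Since $\theta_N\le\delta$, this completes the proof.

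### 4.2 The equations as orthogonality relations

Take three groups of labels,

$$X_0,\dots,X_n;\qquad Y_0,\dots,Y_{n-1};\qquad Z_0,\dots,Z_n,$$

and number them $1,\dots,\ell$ in this order, where $\ell=3n+2$. Give $\mathbb R^m$ one coordinate $(G,s)$ for each $G\in\{X,Y,Z\}$ and each label $s$, and one coordinate $[j]$ for each $j=-n,\dots,n-1$. This makes $3\ell+2n=m$ coordinates.

Each label carries parameters that stand for some of the unknowns in (1):

- $X_\alpha$ carries $y^\alpha_\nu$ for $\alpha n\le\nu\le\alpha n+n$.
- $Y_\beta$ carries $y'_\nu$ for $0\le\nu<N$ with $\nu\equiv\beta \pmod n$.
- $Z_\gamma$ carries $y_\nu$ for $0\le\nu\le N$ with $\nu\equiv\gamma\pmod{n+1}$.

To a label $r$ in group $G$ we attach a vector $u_r$. It has a further parameter $\tau_r$ in each of the coordinates $(X,r),(Y,r),(Z,r)$, and an entry $\xi(r,s)$ in coordinate $(G,s)$ for each $s\ne r$. Its entries are specified as follows, and all others are zero.

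1. The labels $X_\alpha$ and $Z_\gamma$ have exactly one index $\nu$ in common. Set $\xi(X_\alpha,Z_\gamma)=y^\alpha_\nu$ and $\xi(Z_\gamma,X_\alpha)=-y_\nu$.
2. By the Chinese remainder theorem, $Y_\beta$ and $Z_\gamma$ have exactly one index $\nu$ in common. Set $\xi(Y_\beta,Z_\gamma)=y'_\nu$ and $\xi(Z_\gamma,Y_\beta)=-y_\nu$.
3. Set $\xi(X_\alpha,Y_\beta)=-y^\alpha_{\alpha n+\beta+1}$ and $\xi(Y_\beta,X_\alpha)=0$.
4. For $r,s$ in the same group, $\xi(r,s)$ is a new free parameter if $s<r$ and is zero if $s>r$.
5. For $0\le\alpha\le n$ and $0\le\beta<n$, coordinate $[\beta-\alpha]$ holds $y^\alpha_{\alpha n+\beta}$ in the vector for $X_\alpha$ and $y'_{\alpha n+\beta}$ in the vector for $Y_\beta$.

Let $L_r$ be the subspace of all vectors $u_r$ of this form, with the one restriction that $y_N=0$ in the vector for $Z_0$. Let $v_r\in L_r$ be the vector with $\tau_r=1$ and all other parameters zero. Note that $\langle u_r,v_r\rangle=3\tau_r$.

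Extend $v_1,\dots,v_\ell$ to an orthogonal basis $v_1,\dots,v_m$. For this use the vectors $(1,-1,0)$ and $(1,1,-2)$ in each triple of coordinates $(X,s),(Y,s),(Z,s)$, and the unit vectors for the coordinates $[j]$. For $r>\ell$ let $L_r=\operatorname{span}(v_1,\dots,v_r)$. Finally, let $g$ have 1 in coordinate $(X,X_0)$, $-4m$ in coordinate $(X,Z_0)$, and zeros elsewhere. Then $\langle g,v_1\rangle=1$, and $|\langle g,v_r\rangle|<9m$ for all $r$.

**Lemma 3:** (a) If $u_r\in L_r$, $r=1,\dots,m$, are pairwise orthogonal and every $\langle u_r,v_r\rangle\ne0$, then each $u_r$ is a multiple of $v_r$.

(b) There is an orthonormal basis $u_1^*,\dots,u_m^*$ such that $u_r^*$ is within $\delta$ of $L_r$, $|\langle u_r^*,v_r\rangle|\ge|v_r|/2$, and $\langle g,u_1^*\rangle=0$.

**Proof:** Suppose all $\tau_r=1$. Write $\pi(r,s)$ for the contribution of the coordinates $[j]$ to $\langle u_r,u_s\rangle$. For labels in different groups,

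$$\langle u_r,u_s\rangle=\xi(r,s)+\xi(s,r)+\pi(r,s).$$

Orthogonality of the groups $X$ and $Y$ to the group $Z$ therefore says that $y^\alpha_\nu=y_\nu$ and $y'_\nu=y_\nu$ throughout. Given this, orthogonality of the vectors for $X_\alpha$ and $Y_\beta$ is equation (1) for $\nu=\alpha n+\beta$. Indeed $\beta'-\alpha=\beta-\alpha'$ holds exactly when $\beta'=\beta+d$ and $\alpha'=\alpha-d$ for some $d$.

For $s<r$ in the same group, orthogonality says

$$\xi(r,s)=-\sum_{l\ne r,s}\xi(r,l)\,\xi(s,l)-\pi(r,s).\tag{2}$$

A label $l$ in that group contributes only if $l<s$. Hence (2) determines the parameters in rule 4 recursively in $s$. Its right side is a sum of at most $m$ products.

For (a), scale $u_1,\dots,u_\ell$ so that $\tau_r=1$. By Lemma 2(a) all the $y$'s vanish, and by (2) so do the parameters in rule 4. Thus $u_r=v_r$ for $r\le\ell$. For $r>\ell$, induction shows that $u_r$ is a vector in $\operatorname{span}(v_1,\dots,v_r)$ orthogonal to $v_1,\dots,v_{r-1}$.

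For (b), take $\tau_r=1$, use the solution in Lemma 2(b), and solve (2). Since $m\theta^2\le\theta$, induction shows that all parameters other than the $\tau_r$ are at most $\theta$ in absolute value. The resulting vectors $u_1,\dots,u_\ell$ are pairwise orthogonal. Each is in its $L_r$, except that the vector for $Z_0$ has the single offending entry $-y_N$. Also $\langle g,u_1\rangle=1-4m\theta=0$.

Write $B=(u_1,\dots,u_\ell)=B_0+E$, where $B_0=(v_1,\dots,v_\ell)$. Then $\|E\|\le m\theta=1/4$, so $\sqrt3\le|u_r|\le\sqrt3+1/4$. The vectors $u_r^*=u_r/|u_r|$, $r\le\ell$, have the stated properties.

Let the columns of $D$ be an orthonormal basis for the orthogonal complement of the columns of $B$. Let $\hat V$ have columns $v_r/|v_r|$, $r>\ell$. A unit vector $x$ with $B'x=0$ has $|B_0'x|=|E'x|\le1/4$, and hence $|\hat V'x|\ge1/2$. So all singular values of the square matrix $\hat V'D$ are at least $1/2$.

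By an RQ factorization we may choose $D$ to make $\hat V'D$ upper triangular. Its diagonal entries are then eigenvalues, and so are at least $1/2$ in absolute value. Column $j$ of $D$ lies in $L_{\ell+j}$ and serves as $u^*_{\ell+j}$. This completes the proof.

### 4.3 Excluding degenerate solutions

Lemma 3(a) assumes $\langle u_r,v_r\rangle\ne0$. It also assumes one vector from each subspace, while a count of zeros might favor taking several from the same one. We now remove both assumptions.

Enlarge $\mathbb R^m$ to $\mathbb R^{3m}$ by adding coordinate vectors $e_r,f_r$ for $r=1,\dots,m$. For a given $r$ put $\rho=|v_r|^2\in\{1,2,3,6\}$ and $(c_1,c_2,c_3)=(-\rho,\frac14,1)$. Define

$$P_{ri}=\{x\in L_r\oplus\operatorname{span}(e_r,f_r):\ \langle x,v_r+c_ie_r\rangle=0\},\qquad i=1,2,3.$$

The vectors

$$x_{r1}=v_r+e_r,\qquad x_{r2}=f_r,\qquad x_{r3}=v_r-\rho e_r$$

form an orthogonal basis of $\mathbb R^{3m}$, and $x_{ri}\in P_{ri}$.

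**Lemma 4:** (a) Suppose $\mathbb R^{3m}$ is an orthogonal direct sum of subspaces $E_{ri}\subseteq P_{ri}$, some of which may be zero. Then $E_{r2}\subseteq\operatorname{span}(f_r)$ for every $r$. If equality holds for every $r$, then $E_{ri}=\operatorname{span}(x_{ri})$ for all $r$ and $i$.

(b) There is an orthonormal basis of vectors $x^*_{ri}\in\operatorname{span}(u_r^*,e_r,f_r)$ with $x^*_{ri}$ within $\delta$ of $P_{ri}$.

**Proof:** We begin with a calculation in three dimensions. It is the one that decides when three vectors in a plane can be scaled to a tight frame (see Kutyniok, Okoudjou, Philipp, and Tuley, 2013).

Let $u\in\mathbb R^m$ be a unit vector with $\Gamma=\langle u,v_r\rangle\ne0$. The vectors in $\operatorname{span}(u,e_r,f_r)$ that are orthogonal to $v_r+c_ie_r$ are those of the form

$$\sigma(c_iu-\Gamma e_r)+\zeta f_r.\tag{3}$$

Call these vectors of type $i$. Given three vectors, each assigned a type, let $w_i$ be the sum of $\sigma^2$ over those of type $i$. The $\zeta$'s can be chosen to give an orthonormal basis exactly when the rows of $u$-coordinates and $e_r$-coordinates are orthonormal. That is,

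$$\sum w_ic_i^2=1,\qquad\sum w_ic_i=0,\qquad\Gamma^2\sum w_i=1.$$

The $c_i$ are distinct, and the unique solution is

$$w_1=\frac{1+1/(4\Gamma^2)}{(\rho+\frac14)(\rho+1)},\qquad w_2=\frac{\rho/\Gamma^2-1}{\frac34(\rho+\frac14)},\qquad w_3=\frac{1-\rho/(4\Gamma^2)}{\frac34(\rho+1)}.\tag{4}$$

For (b) take $u=u_r^*$. Then $\rho/4\le\Gamma^2\le\rho$, so all $w_i\ge0$, and there is an orthonormal basis with one vector of each type. Replacing $u$ in (3) by its projection on $L_r$ does not change $\langle u,v_r\rangle$. It therefore gives a vector in $P_{ri}$, at distance at most $\delta$.

For (a) let $F_r=E_{r1}\oplus E_{r2}\oplus E_{r3}$. Since $e_r$ and $f_r$ are orthogonal to all the other $F$'s, they lie in $F_r$. Thus $F_r=E_r\oplus\operatorname{span}(e_r,f_r)$ with $E_r\subseteq L_r$.

If $E_r$ were orthogonal to $v_r$, every $x\in E_{ri}$ would satisfy $c_i\langle x,e_r\rangle=0$. This is impossible because $c_i\ne0$ and $e_r\in F_r$. So each $E_r$ contains a vector not orthogonal to $v_r$. The $m$ subspaces $E_r$ of $\mathbb R^m$ are nonzero and mutually orthogonal, and hence are lines. By Lemma 3(a), $E_r=\operatorname{span}(v_r)$.

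Now apply (4), with $u=v_r/|v_r|$, to an orthonormal basis of $F_r$ drawn from the three subspaces $E_{ri}$. Here $\Gamma^2=\rho$, so $w_2=0$ and $E_{r2}\subseteq\operatorname{span}(f_r)$. If equality holds, then $E_{r1}$ and $E_{r3}$ lie in $\operatorname{span}(v_r,e_r)$, and so in the lines through $x_{r1}$ and $x_{r3}$. Their dimensions add to two. This completes the proof.

### 4.4 Separating the subspaces

The last step makes the subspaces meet only at the origin, so that no column of a rotation can collect the zeros belonging to two of them.

Number the pairs $(r,i)$ as $j=1,\dots,3m$, and write $P_j$, $x_j$, $x_j^*$ accordingly. Let

$$\mathbb R^k=(\mathbb R^{3m}\otimes\mathbb R^2)\oplus\Pi,$$

where $\Pi$ is the plane of the last two coordinates. Put

$$V_{2j-1}=P_j\otimes(1,j),\qquad V_{2j}=P_j\otimes(-j,1).$$

Call these two subspaces *heavy* if $j$ comes from a pair with $i=2$. There are $2m$ heavy subspaces.

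Let $t_{2j-1}$ and $t_{2j}$ be the unit vectors along $x_j\otimes(1,j)$ and $x_j\otimes(-j,1)$. Let $t_{k-1},t_k$ be the coordinate vectors of $\Pi$, and let $V_{k-1},V_k$ be the lines through them. Then $T=(t_1,\dots,t_k)$ is orthogonal and $t_s\in V_s$.

Define the orthogonal matrix $T^*$ in the same way from the $x_j^*$, but with last two columns $(t_{k-1}\pm t_k)/\sqrt2$. For $s\le k-2$, the column $t_s^*$ is within $\delta$ of $V_s$.

**Lemma 5:** Distinct subspaces $V_s$ meet only in $0$. If an orthonormal basis of $\Pi^\perp$ lies in $V_1\cup\dots\cup V_{k-2}$, then at most $2m$ of its vectors lie in heavy subspaces. If exactly $2m$ do, the basis is $t_1,\dots,t_{k-2}$ up to order and sign.

**Proof:** No two of the $6m$ vectors $(1,j)$, $(-j,1)$ are parallel, which gives the first statement. Moreover, two of them with different values of $j$ are never orthogonal.

Let $E_j\subseteq P_j$ be the span of the first tensor factors of the basis vectors in $V_{2j-1}\cup V_{2j}$. By the last remark the $E_j$ are mutually orthogonal. They span $\mathbb R^{3m}$, since the basis spans $\mathbb R^{3m}\otimes\mathbb R^2$. At most $\dim E_j$ basis vectors lie in each of $V_{2j-1}$ and $V_{2j}$. The remaining statements now follow from Lemma 4(a). This completes the proof.

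## 5 Bandwidths that are too large

**Theorem 3:** Let $n\ge3$, $k=66n+38$, and

$$\varepsilon=2^{-2^{n(n+1)}}\le2^{-2^{k^2/5000}}.$$

There is a $p$ by $k$ matrix $A$, with $p\le k^9$ and height at most $k^{19}$, that has orthogonal rotations $\Lambda$ and $\Lambda^*$ with the following properties.

(a) $\Lambda$ satisfies Thurstone's conditions and contains the $k$ by $k$ identity as a submatrix. Its nonzero loadings are at least $k^{-10}$ in absolute value.

(b) $\Lambda$ is the only orthogonal rotation of $A$ with a zero in every row, and it is the only sparsest orthogonal rotation.

(c) $\Lambda^*$ has $z(\Lambda)+2$ loadings whose squares sum to at most $\varepsilon^2$.

(d) $Q_b(\Lambda)-Q_b(\Lambda^*)\ge1-b^2$ whenever $\varepsilon\le b\le1$.

Thus $\Lambda$ does not minimize $Q_b$ for any $b\in[\varepsilon,1)$. For $b\ge1$ the criterion is constant.

**Proof:** *The items.* Put $M_s=2k^3$ for $s=k-1,k$. For $s\le k-2$ put $M_s=2k^5+2k^4$ if $V_s$ is heavy and $M_s=2k^5$ otherwise. The matrix $A$ has five families of items.

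- (i) For each $s$, there are $M_s$ items in $V_s^\perp$, any $\dim V_s^\perp$ of which are linearly independent.
- (ii) There is one item along each $t_s$.
- (iii) There are $2k^3$ copies of $a_0=\bigl(g+\sum_{r=2}^m(9m\,e_r+f_r)\bigr)\otimes(1,0)$.
- (iv) There are $k^2+1$ copies of $t_{k-1}+t_k$.
- (v) There are the items $(k^{18}+j)t_{k-1}+k^{18}t_k$ for $j=1,\dots,k^8$.

Families (i) to (iii) deal with small bandwidths, and families (iv) and (v) with large ones. Let $\Lambda=AT$, $\Lambda^*=AT^*$, and $\lambda_0=k^{-10}$. The Appendix shows how to choose the items so that the height is at most $k^{19}$ and the nonzero loadings of $\Lambda$ are at least $\lambda_0$ in absolute value. Families (i) to (iv) contain at most $3k^6$ items, so $p\le k^9$.

We record two facts. First, a vector outside $V_s$ is orthogonal to at most $k-2$ of the items chosen for $V_s$ in (i).

Second, $a_0$ has exactly four zero loadings in $\Lambda$ and at least eight in $\Lambda^*$. To see this, note that $(1,0)$ is orthogonal to none of the vectors $(1,j)$, $(-j,1)$. The inner products of the first factor of $a_0$ with $x_{r1},x_{r2},x_{r3}$ are $1,0,1$ when $r=1$. When $r\ge2$ they are

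$$\langle g,v_r\rangle+9m,\qquad1,\qquad\langle g,v_r\rangle-9m\rho,$$

and none is zero. On the other hand, that factor is orthogonal to $u_1^*,e_1,f_1$, and so to all three $x_{1i}^*$. Each of these zeros occurs twice after taking tensor products, and $\Pi$ supplies two more.

*Part (a).* Every row of $\Lambda$ has a zero. The items for $V_s$ vanish in column $s$, and at least $M_s-(k-2)\ge k$ of them do not vanish in any other given column. This gives Thurstone's conditions. Family (ii) gives the identity submatrix.

*Part (b).* Let $R$ be orthogonal, and suppose $AR$ has a zero in every row. Since $M_s>k(k-2)$, each $V_s$ contains a column of $R$. By Lemma 5 each contains exactly one, and $R=T$ up to order and sign.

Now let $R$ be arbitrary. Define

$$W(R)=\sum_sM_s\cdot\#\{\text{columns of }R\text{ in }V_s\},$$

and let $z_0(R)$ be the number of columns orthogonal to $a_0$. We count the zeros of $AR$ by family.

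- Family (i) has between $W(R)$ and $W(R)+k^3$ zeros.
- Family (ii) has at most $k(k-1)$ zeros, which is its number in $\Lambda$.
- Family (iii) has $2k^3z_0(R)$ zeros.
- Families (iv) and (v) have $J=k^8+k^2+1$ items. A column in $\Pi^\perp$ is orthogonal to all of them, and any other column to at most $k^2+1$. They therefore have at most $(k-2)J+2(k^2+1)$ zeros, against $(k-2)J$ in $\Lambda$.

It follows that

$$z(AR)-z(\Lambda)<W(R)-W(T)+2k^3+2k^3\bigl(z_0(R)-4\bigr)\le W(R)-W(T)+2k^4.\tag{5}$$

Suppose $R$ is not $T$ up to order and sign. At most $k-2$ of its columns lie in $V_1\cup\dots\cup V_{k-2}$, and the two lines contribute at most $4k^3$ to $W(R)$, which is what they contribute to $W(T)$. There are three cases.

1. Fewer than $k-2$ columns lie in that union. Then $W(T)-W(R)\ge2k^5-(k-3)2k^4\ge2k^4$.
2. Exactly $k-2$ do, but they are not $t_1,\dots,t_{k-2}$ up to order and sign. By Lemma 5, $W(T)-W(R)\ge2k^4$.
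3. They are $t_1,\dots,t_{k-2}$ up to order and sign. The other two columns are then a different basis of $\Pi$, so $W(T)-W(R)=4k^3$ and $z_0(R)=4$.

In each case (5) gives $z(AR)<z(\Lambda)$.

*Part (c).* For $s\le k-2$, the items for $V_s$ have loadings at most $\delta$ in absolute value in column $s$ of $\Lambda^*$. There are $W(T)-4k^3$ such loadings, and no two are in the same row. Families (iii) to (v) supply $16k^3+(k-2)J$ exact zeros. The total is $W(T)+12k^3+(k-2)J$, while

$$z(\Lambda)\le W(T)+k^3+k^2+8k^3+(k-2)J.$$

The total thus exceeds $z(\Lambda)$ by at least 2. The squares of these loadings sum to at most $p\delta^2$. This is at most $\varepsilon^2$ because $p\le m^{18}$ and $2^{N+1}\ge18$.

*Part (d).* Put

$$\Delta(b)=b^2\{Q_b(\Lambda)-Q_b(\Lambda^*)\}=\sum\sum\min(\lambda_{ir}^2,b^2)-\sum\sum\min(\lambda_{ir}^{*2},b^2)$$

and $\kappa=\min(b^2,1-b^2)$. Since $\kappa\ge b^2(1-b^2)$, it is enough to show $\Delta(b)\ge\kappa$. We consider three ranges.

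First let $\varepsilon\le b\le\lambda_0$. Then $Q_b(\Lambda)=pk-z(\Lambda)$. By (c),

$$Q_b(\Lambda^*)\le pk-z(\Lambda)-2+\varepsilon^2/b^2.$$

Hence $\Delta(b)\ge b^2$.

Next let $\lambda_0^2\le b^2\le1-\lambda_0^2$, so that $\kappa\ge\lambda_0^2$. For any row of unit length, $\sum_r\min(\lambda_r^2,b^2)$ lies between $b^2$ and $\min(kb^2,1)$. Each item in (i) to (iv) therefore contributes at least $-k\kappa$ to $\Delta(b)$.

An item in (v) has two nonzero squared loadings in $\Lambda$, both between $1/3$ and $2/3$. Its sum there is at least

$$b^2+\min(b^2,\tfrac13,1-b^2)\ge b^2+\tfrac23\kappa.$$

In $\Lambda^*$ its nonzero squared loadings are $1-\eta$ and $\eta$, where $\eta\le k^{16}/(4k^{36})\le\kappa/4$. Its sum there is at most $b^2+\kappa/4$. Thus it contributes at least $\kappa/3$, and

$$\Delta(b)\ge(k^8/3-3k^7)\kappa\ge\kappa.$$

Finally let $1-\lambda_0^2\le b^2\le1$. Both matrices have the same sum of squares, so

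$$\Delta(b)=\sum\sum(\lambda_{ir}^{*2}-b^2)_+-\sum\sum(\lambda_{ir}^2-b^2)_+.$$

A row of $\Lambda$ with two or more nonzero loadings has no squared loading above $1-\lambda_0^2$, so only pure rows of $\Lambda$ contribute. There are $k$ of these in (ii) and none in (iii) to (v). In (i) there are at most $k-1$ for each $s$, since no two items for $V_s$ are parallel. So $\Lambda$ has at most $k^2$ pure rows, while (iv) gives $\Lambda^*$ at least $k^2+1$. Hence $\Delta(b)\ge1-b^2$. This completes the proof.

Theorems 1 and 3 together give the order stated in the Introduction. Consider all matrices with at most $k$ factors, at most $k^9$ items, and height at most $k^{19}$. Let $b(k)$ be the largest number such that $Q_b$ is exact for all of them whenever $b<b(k)$. Then, as $k\to\infty$,

$$\log\log\frac1{b(k)}=\Theta(k^2)\quad\text{for orthogonal rotation.}$$

By Theorem 2, $\log(1/b(k))=O(k\log k)$ for oblique rotation.

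## 6 Some related methods

### 6.1 Concave CLFs

One might hope that a CLF of some other shape would avoid the difficulty. Among concave CLFs it cannot, because all of them are mixtures of linear right constant CLFs, up to linear terms. Subtracting the chord from $h$ gives

$$\bar h(u)=h(u)-(1-u)h(0)-uh(1),$$

which defines an equivalent criterion for orthogonal rotation.

**Theorem 4:** Let $A$, $\Lambda$, and $\varepsilon$ be as in Theorem 3, and let $h$ be continuous and concave on $[0,1]$. If $\Lambda$ minimizes the criterion defined by $h$ over the orthogonal rotations of $A$, then

$$\bar h(\varepsilon^2)\ge k^{-11}\max_{0\le u\le1}\bar h(u).$$

**Proof:** Let $\mu$ be the nonnegative measure $-h''$ on $(0,1)$. Then

$$\bar h(u)=\int\{\min(u,x)-ux\}\,d\mu(x).$$

Summing over the loadings of $\Lambda$ and $\Lambda^*$ gives

$$0\ge Q(\Lambda)-Q(\Lambda^*)=\int\Delta(\sqrt x)\,d\mu(x).$$

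By Theorem 3(d), $\Delta(\sqrt x)\ge x(1-x)$ for $x\ge\varepsilon^2$. Also $\Delta(\sqrt x)\ge-pkx$ for all $x$. Therefore

$$\int x(1-x)\,d\mu\le(pk+1)\int_{x<\varepsilon^2}x\,d\mu.$$

The left side is at least $\max\bar h$, because $\min(u,x)-ux\le x(1-x)$. The integral on the right is at most $2\bar h(\varepsilon^2)$, because $\min(\varepsilon^2,x)-\varepsilon^2x\ge x/2$ for $x<\varepsilon^2$. Since $2(pk+1)\le k^{11}$, this completes the proof.

Here are some consequences for the matrix of Theorem 3.

- Quartimax and minimum entropy do not recover $\Lambda$. For both, $\max\bar h\ge1/4$ and $\bar h(\varepsilon^2)\le\varepsilon$.
- The Katz and Rohlf CLF $1-\exp(-\lambda^2/b^2)$ with $b\le1$ can recover $\Lambda$ only if $b\le k^6\varepsilon$. Here $\bar h(b^2/2)\ge1/16$ and $\bar h(\varepsilon^2)\le\varepsilon^2/b^2$.
- The loss $|\lambda|^q$ with $0<q\le1$ can recover $\Lambda$ only if $q\le2^{-n(n+1)}\log_2(4k^{11})$. Here $\bar h(1/4)\ge1/4$ and $\bar h(\varepsilon^2)\le\varepsilon^q$. Thus $q$ must be $2^{-\Omega(k^2)}$.

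A loss that is concave and nondecreasing in $|\lambda|$ is concave in $\lambda^2$. So Theorem 4 also covers continuous losses of the kinds used by Jennrich (2006) and Cui et al. (2026), when they are applied to orthogonal rotation.

### 6.2 SIMPLIMAX rotation

The orthogonal form of Kiers' (1994) method minimizes $K_j$, the sum of the $j$ smallest squared loadings. Jennrich (2004) matched its local minima with those of $Q_b$. Globally the two methods behave differently on our example. With $z=z(\Lambda)$, Theorem 3(b) shows that $\Lambda$ is the only minimizer of $K_z$, although it minimizes no $Q_b$ with $\varepsilon\le b<1$.

The difficulty returns when $j$ has to be chosen. By Theorem 3(b) and (c),

$$\min K_z=0<\min K_{z+1}\le\varepsilon^2.$$

To tell the correct number of zeros from the next one by these values, they must be computed to doubly exponential accuracy.

## 7 Discussion

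The local and global guarantees for Thurstone simple structure are far apart. Locally the bandwidth is governed by the smallest nonzero loading. Globally it is governed by how nearly a larger set of zeros can be attained. Under orthogonality that gap can be doubly exponentially small in $k^2$, which is the order of the dimension of the rotation group. Uniqueness of the Thurstone structure, uniqueness of the sparsest rotation, and a pure item for every factor do not prevent this.

These are worst-case results. The smallest example has 236 factors, and we have not tried to narrow the interval between the constants $1/5000$ and $4$ in the top exponent. The results do not say that customary bandwidths do badly on typical data. They say that a useful global theorem needs assumptions beyond those just listed.

The failure we prove is a failure of exact recovery, but the error can be much larger than the bandwidth. If $\varepsilon\le b\le k^{-10}/2$, every global minimizer differs from $\Lambda$ by at least $k^{-10}/2$ in some loading. Otherwise the positions that are nonzero in $\Lambda$ would all contribute 1 to $Q_b$, and the criterion would be at least $Q_b(\Lambda)$. We have not shown that the error is bounded away from zero independently of $k$.

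Our example also uses items with many nonzero loadings. It would be of interest to find the safe bandwidth when every item loads on only a bounded number of factors.

## Appendix

### The size of the integers

Each $t_s$ is proportional to an integer vector of length at most $4k$, since $|x_j|^2\le42$ and $|(1,j)|\le k/2$. We use these vectors for family (ii).

For $r\le\ell$, the subspace $L_r$ is defined by equations that set a coordinate to zero or set two coordinates equal up to sign. For $r>\ell$, its orthogonal complement is spanned by $v_{r+1},\dots,v_m$. So $L_r^\perp$ is always spanned by integer vectors with entries at most 2 in absolute value. Adding coordinate vectors and $4(v_r+c_ie_r)$ gives a spanning set for $P_{ri}^\perp$ with entries at most 24. After taking tensor products, each $V_s^\perp$ has an integer basis $\omega_1,\dots,\omega_D$ with entries at most $12k$, where $2\le D\le k-1$.

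By Bertrand's postulate there is a prime $P$ with $M_s<P\le2M_s\le6k^5$. For $x=1,\dots,M_s$ take the item

$$\sum_{i=1}^D(x^{i-1}\bmod P)\,\omega_i.$$

Any $D$ of these are independent, because the determinant of their coefficients is a nonzero Vandermonde determinant modulo $P$. Their entries are at most $72k^7$ in absolute value.

Every item $a$ in (i) to (iii) thus has length at most $72k^{7.5}$. A nonzero inner product of integer vectors is at least 1 in absolute value. So a nonzero loading of $a$ in $\Lambda$ has absolute value at least

$$\frac1{4k\,|a|}\ge\frac1{288k^{8.5}}\ge k^{-10}.$$

The nonzero squared loadings of (iv) and (v) in $\Lambda$ are at least $1/3$. No item has an entry above $2k^{18}\le k^{19}$ in absolute value.

Finally, $n(n+1)=(k-38)(k+28)/4356\ge k^2/5000$ for $k\ge236$, which gives the bound on $\varepsilon$ in Theorem 3.

## 8 References

Cui, C., Chen, Y., Ouyang, J., and Xu, G. (2026). Beyond vintage rotation: Bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

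Dallakyan, A., and Pourahmadi, M. (2026). Sparse factor rotation on the manifold of orthogonal matrices. arXiv:2612.27856.

Fung, G. M., and Mangasarian, O. L. (2011). Equivalence of minimal $\ell_0$- and $\ell_p$-norm solutions of linear equalities, inequalities and linear programs for sufficiently small $p$. *Journal of Optimization Theory and Applications*, 151, 1–10.

Goodman, J. E., Pollack, R., and Sturmfels, B. (1989). Coordinate representation of order types requires exponential storage. *Proceedings of the 21st ACM Symposium on Theory of Computing*, 405–410.

Jennrich, R. I. (2004). Rotation to simple loadings using component loss functions: The orthogonal case. *Psychometrika*, 69, 257–273.

Jennrich, R. I. (2006). Rotation to simple loadings using component loss functions: The oblique case. *Psychometrika*, 71, 173–191.

Jeronimo, G., Perrucci, D., and Tsigaridas, E. (2013). On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23, 241–255. arXiv:1112.0544.

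Katz, J. O., and Rohlf, F. J. (1974). Functionplane: A new approach to simple structure rotation. *Psychometrika*, 39, 37–51.

Kiers, H. A. L. (1994). SIMPLIMAX: Oblique rotation to an optimal target with simple structure. *Psychometrika*, 59, 567–579.

Kutyniok, G., Okoudjou, K. A., Philipp, F., and Tuley, E. K. (2013). Scalable frames. *Linear Algebra and its Applications*, 438, 2225–2238.

Liu, X., Wallin, G., Chen, Y., and Moustaki, I. (2023). Rotation to sparse loadings using $L^p$ losses and related inference problems. *Psychometrika*, 88, 527–553.

Peng, J., Yue, S., and Li, H. (2015). NP/CMP equivalence: A phenomenon hidden among sparsity models $l_0$ minimization and $l_p$ minimization for information processing. *IEEE Transactions on Information Theory*, 61, 4028–4033.

Strassen, V. (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 406–443.

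Thurstone, L. L. (1935). *The Vectors of Mind*. Chicago: University of Chicago Press.
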